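# Faster rates, limit laws and minimax bounds for density estimators of sums of high powers of observations

Claude

*Autonomous unpublished manuscript*

**Abstract** The density of a sum of $m$ absolute $\nu$-th powers of independent observations can be estimated by a local U-statistic. For $m=2$, $\nu>2$ and an underlying density of bounded variation, Schick and Wefelmeyer bounded its error by $O_P(n^{-1/\nu})$. We treat all $m\ge2$ with $\gamma=(m-1)/\nu<1/2$. Under bounded variation, a suitable kernel and bandwidth give asymptotic normality at the faster rate $n^{-(1+\gamma)/3}$ at almost every positive point. A range of smaller bandwidths gives a stable limit at rate $n^{-\gamma}$ at every positive point. Over densities of bounded variation, these two rates are minimax for locally integrated and for pointwise loss, respectively. We also find the limit laws for the other bandwidths $b\to0$ with $n^mb\to\infty$. Finally, for bounded underlying densities we determine the pointwise minimax rate for every Hölder smoothness of the target.

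**Keywords** Local U-statistic · stable law · minimax rate · bounded variation · Hoeffding decomposition

**Mathematics Subject Classification** 62G07 · 62G20 · 60F05

## 1 Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed, and let $|X_1|$ have density $h$. With $\beta=1/\nu$, the variables $Y_i=|X_i|^\nu$ have density
$$g(y)=\beta y^{\beta-1}h(y^\beta),\qquad y>0.$$
We want to estimate the density $p$ of $Y_1+\dots+Y_m$ at a point $z>0$. The local U-statistic of Frees (1994) is
$$\hat p_b(z)=\binom nm^{-1}\sum_{|I|=m}k_b(z-S_I),\qquad S_I=\sum_{i\in I}Y_i,$$
where $I$ runs through subsets of $\{1,\dots,n\}$ and $k_b(x)=k(x/b)/b$.

Under integrability conditions such estimators converge at the parametric rate; see Frees (1994), Schick and Wefelmeyer (2004) and Giné and Mason (2007). The pole of $g$ can violate these conditions. For $m=\nu=2$ this typically costs a logarithmic factor (Schick and Wefelmeyer, 2009a). Müller, Schick and Wefelmeyer (2013) discuss further examples.

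Our starting point is Schick and Wefelmeyer (2009b), who take $m=2$, $\nu>2$ and $h$ of bounded variation, with $h(0+)$ and $g(z-)$ positive. Their Theorem 3 gives
$$\hat p_b(z)-p(z)=O_P(n^{-\beta})\tag{1.1}$$
for $b$ of order $1/n$. Their Theorem 7 gives the rate $n^{-\alpha/(1+2\alpha-2\beta)}$ if $p$ is also assumed to have smoothness $\alpha\ge\beta$ at $z$. They obtain neither limit laws nor lower bounds in this case.

We assume throughout that
$$m\ge2,\qquad \gamma=(m-1)\beta<1/2.$$
For $m=2$ this says $\nu>2$, and then $\gamma=\beta$. The kernel is subject to the following condition.

(K) *The function $k$ has a continuous derivative, vanishes outside $[-1,1]$, and $\int k=1$.*

Our first result improves (1.1) by a power of $n$ at almost every point, with no further assumption on $h$.

**Theorem 1** *Let $h$ have bounded variation, $\int uk(u)\,du=0$ and $b=n^{-1/3}$. Then, for Lebesgue almost every $z>0$,*
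$$n^{(1+\gamma)/3}\big(\hat p_b(z)-p(z)\big)\xrightarrow{d}N(0,\sigma^2).$$
*The variance $\sigma^2$ is given in Proposition 2. It is positive if $h(0+)$ and $g(z-)$ are.*

For two fourth powers, $n^{-1/4}$ becomes $n^{-5/12}$. The exponent exceeds $1/3$ for every $\nu$, whereas the exponent in (1.1) tends to zero as $\nu\to\infty$.

The second result sharpens (1.1) at every point to a limit law that involves neither kernel nor bandwidth. Put $a_j=(\Gamma(1+\beta)h(0+))^j/\Gamma(j\beta)$. Let $\zeta$ be the centered stable variable of index $1/(1-\gamma)$ with
$$\log Ee^{it\zeta}=\int_0^\infty\big(e^{itx^{\gamma-1}}-1-itx^{\gamma-1}\big)\,dx.$$

**Theorem 2** *Let $h$ have bounded variation and $nb\to0$. Assume $n^{2-2\beta}b\to\infty$ if $m=2$, and $n^{m-1}b\to\infty$ if $m\ge3$. Then, for every $z>0$,*
$$n^\gamma\big(\hat p_b(z)-p(z)\big)\xrightarrow{d}m\,a_{m-1}\,g(z-)^{1-\gamma}\zeta .$$

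The third result does not need bounded variation. Fix positive $z,L,M,\alpha$, and let $r$ be the largest integer below $\alpha$. Let $\mathcal H_\alpha$ consist of the densities $h\le M$ for which $p$ is $r$ times differentiable on $(z/2,3z/2)$ with
$$|p^{(r)}(z+t)-p^{(r)}(z)|\le L|t|^{\alpha-r},\qquad |t|<z/2.$$
Infima over $T$ extend over all estimators based on $Y_1,\dots,Y_n$.

**Theorem 3** *We have $\inf_T\sup_{\mathcal H_\alpha}E|T-p(z)|\asymp n^{-\kappa}$, where*
$$\kappa=\begin{cases}\alpha/(1+2\alpha-2\gamma),&\alpha\ge\gamma,\\ \min\{\gamma,\ 2\alpha/(1+2\alpha)\},&\alpha<\gamma,\ m=2,\\ \gamma,&\alpha<\gamma,\ m\ge3.\end{cases}$$
*A local U-statistic attains this rate if $m=2$ or $\alpha\ge\gamma/(m-2\gamma)$.*

Thus the rates of Schick and Wefelmeyer (2009b) are minimax. Moreover, for $m=2$ the rate $n^{-\beta}$ remains attainable for bounded $h$ exactly down to smoothness $\beta/(2-2\beta)$. The estimators in Theorem 3 depend on the class; we do not study adaptation.

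Several of our tools have precedents. Infinitely divisible limits of U-statistics appear in Jammalamadaka and Janson (1986) and Dabrowski et al. (2002). Normal limits for very small bandwidths appear in Cattaneo, Crump and Jansson (2014). Ma and Wang (2020) find a similar transition from normal to stable limits for trimmed averages. We count cumulants in the manner of Janson (1988). Random-sign alternatives and second-order corrections of a pilot estimator come from the theory of integral functionals; see Bickel and Ritov (1988) and Birgé and Massart (1995).

Section 2 treats the stochastic terms and the bias separately and then combines them. Section 3 contains the proofs.

## 2 Results

Write $g_j$ for the $j$-fold convolution of $g$, and $x_+^{\theta}=x^\theta\mathbf 1[x>0]$. For bounded $h_1,\dots,h_j$, the convolution of the functions $\beta y_+^{\beta-1}h_i(y^\beta)$ equals
$$y^{j\beta-1}\int\prod_{i=1}^jh_i(y^\beta s_i^\beta)\,\pi_j(ds),\qquad y>0.\tag{2.1}$$
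Here $\pi_j$ is $\Gamma(1+\beta)^j/\Gamma(j\beta)$ times the Dirichlet$(\beta,\dots,\beta)$ law. For bounded $h$ it follows that $g_j(y)\le Cy^{j\beta-1}$. If $h(0+)$ exists, then $y^{1-j\beta}g_j(y)\to a_j$ as $y\downarrow0$.

Let $g_j^\varepsilon$ be the $j$-fold convolution of the bounded function $g\mathbf 1_{(\varepsilon,\infty)}$. By (2.1), $g_j^\varepsilon\to g_j$ locally uniformly on $(0,\infty)$ as $\varepsilon\downarrow0$. For $j\ge2$ the function $g_j^\varepsilon$ is continuous, so $g_j$ is continuous on $(0,\infty)$.

For a symmetric function $F$ of $j$ variables, let $\bar F$ be obtained by centering it in each variable under $g$. Put $V_j(F)=\sum_{|I|=j}\bar F(Y_I)$, where $Y_I=(Y_i)_{i\in I}$. When $F=\psi(z-y_1-\dots-y_j)$, write $U_j(\psi)=\binom nj^{-1}V_j(F)$. The Hoeffding decomposition reads
$$D_b:=\hat p_b(z)-p*k_b(z)=\sum_{j=1}^m\binom mjU_j(\psi_j),\tag{2.2}$$
with $\psi_j=g_{m-j}*k_b$ for $j<m$ and $\psi_m=k_b$. Set $\gamma_j=(m-j)\beta$ and
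$$r_j=n^{-j\gamma_j}\max(1,n^jb)^{\gamma_j-1/2}\quad(j<m),\qquad r_m=(n^mb)^{-1/2}.$$
We always let $b\to0$ and take $n$ large.

**Proposition 1** *If $h\le M$, then $E|U_j(\psi_j)|\le Cr_j$ for all $j$, and $E|D_b|\le C(r_1+r_m)$. The constant is uniform in such $h$ and in $z$ from a compact subset of $(0,\infty)$.*

For limit laws we use the following condition, which is implied by bounded variation.

(H) *The density $h$ is bounded, and $h(0+)$, $g(z-)$ and $g(z+)$ exist.*

For $j<m$ and $0\le c<\infty$ define
$$f_{j,c}(x)=\frac{m!\,a_{m-j}}{(m-j)!}\int(x-cu)_+^{\gamma_j-1}k(u)\,du,$$
$$\Lambda_j(dx)=\frac1{j!}\big(g_j(z-)\mathbf 1[x>0]+g_j(z+)\mathbf 1[x<0]\big)dx.$$
Since $|f_{j,c}(x)|\le C|x|^{\gamma_j-1}$, there is a centered variable $Z_j(c)$ with
$$\log Ee^{itZ_j(c)}=\int\big(e^{itf_{j,c}}-1-itf_{j,c}\big)\,d\Lambda_j .$$
Put $Z_j(\infty)=0$. Let $Z_m$ be centered normal with variance $m!\,p(z)\int k^2$. Variables with different subscripts are taken to be independent.

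**Proposition 2** *Assume (H) and $nb\to\infty$. Then $\sqrt{nb^{1-2\gamma}}\,mU_1(\psi_1)\xrightarrow{d}N(0,\sigma^2)$, where $\sigma^2=\int f_{1,1}^2\,d\Lambda_1$.*

**Proposition 3** *Assume (H). For $j<m$ with $n^jb\to c_j<\infty$,*
$$n^{j\gamma_j}\binom mjU_j(\psi_j)\xrightarrow{d}Z_j(c_j).$$
*If $n^{m-1}b\to0$ and $n^mb\to\infty$, then $\sqrt{n^mb}\,U_m(\psi_m)\xrightarrow{d}Z_m$. The convergences whose conditions are met hold jointly.*

The next two lemmas describe the bias, first at every point and then at typical points. Let $\mathcal B_M$ be the class of densities $h$ on $(0,\infty)$ whose extension by zero has total variation at most $M$. Let $J\subset(0,\infty)$ be a compact interval of positive length.

**Lemma 1** *Uniformly over $\mathcal B_M$ we have $|p*k_b(z)-p(z)|\le Cb^\gamma$. For fixed $h\in\mathcal B_M$,*
$$\frac{p*k_b(z)-p(z)}{b^\gamma}\to B:=\frac{ma_{m-1}}\gamma\big(g(z+)-g(z-)\big)\int_{-1}^0|u|^\gamma k(u)\,du.$$

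**Lemma 2** *Let $\int uk(u)\,du=0$. Uniformly over $\mathcal B_M$ we have $\int_J|p*k_b-p|\le Cb^{1+\gamma}$. For fixed $h\in\mathcal B_M$ and almost every $z>0$, we have $p*k_b(z)-p(z)=o(b^{1+\gamma})$.*

We now combine the stochastic terms. Every bandwidth sequence with $n^mb\to\infty$ has a subsequence covered by the following theorem.

**Theorem 4** *Assume (H), $b\to0$ and $n^mb\to\infty$.*

1. *If $nb\to\infty$, then $\sqrt{nb^{1-2\gamma}}\,D_b\xrightarrow{d}N(0,\sigma^2)$.*
2. *If $nb\to c\in[0,\infty)$, $n^{m-1}b\to c'\in[0,\infty]$ and $n^{m-2\gamma}b\to c''\in(0,\infty]$, then*
$$n^\gamma D_b\xrightarrow{d}Z_1(c)+\mathbf 1[m\ge3]\,Z_{m-1}(c')+Z_m/\sqrt{c''}.$$
3. *If $n^{m-2\gamma}b\to0$, then $\sqrt{n^mb}\,D_b\xrightarrow{d}Z_m$.*

In the setting of (1.1) with $nb\to c>0$, Theorem 4 and Lemma 1 show that $n^\beta(\hat p_b(z)-p(z))$ converges in distribution to the non-normal variable $Z_1(c)+c^\beta B$. For $m\ge3$ and $c'=0$, the limit in part 2 contains a second stable component, of index $1/(1-\beta)$.

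Theorem 1 follows from part 1 and Lemma 2. Theorem 2 follows from part 2 and Lemma 1, since a change of scale shows that $Z_1(0)$ is distributed as $ma_{m-1}g(z-)^{1-\gamma}\zeta$. The exceptional set in Theorem 1 cannot be omitted, because it contains every point with $B\ne0$. The rates in both theorems are optimal in the following sense.

**Theorem 5** *For all $M>0$ and $z>0$,*
$$\inf_T\sup_{\mathcal B_M}E\int_J|T-p|\asymp n^{-(1+\gamma)/3},\qquad \inf_T\sup_{\mathcal B_M}E|T-p(z)|\asymp n^{-\gamma}.$$

Random bandwidths of the kind considered by Schick and Wefelmeyer (2009b) are also allowed.

**Proposition 4** *Let $\hat s$ be positive with $\hat s+1/\hat s=O_P(1)$. For bounded $h$ we have $D_{\hat sb}=O_P(r_1+r_m)$. Theorem 2 remains true for $\hat p_{\hat sb}(z)$.*

## 3 Proofs

Constants $C$ may change from line to line. The triangle inequality and the orthogonality of the summands of $V_j(F)$ give
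$$E|V_j(F)|\le2^j\binom njE|F|,\qquad EV_j(F)^2\le\binom njEF^2.\tag{3.1}$$
If $|v(y)|\le Cy_+^{\theta-1}$ with $0<\theta<1$, then
$$|v*k_b(y)|\le C(b+|y|)^{\theta-1}.\tag{3.2}$$
Indeed, for $|y|\le2b$ the left side is at most $\|k\|_\infty b^{-1}\int_0^{3b}|v|$. For other $y$, bound $v$ on $[y-b,y+b]$.

Under (H), if $\delta\to0$ and $b/\delta\to c<\infty$, then for $j<m$ and $x\ne0$,
$$\delta^{1-\gamma_j}\psi_j(\delta x)\to a_{m-j}\int(x-cu)_+^{\gamma_j-1}k(u)\,du.\tag{3.3}$$
This follows by dominated convergence in $\psi_j(\delta x)=\int g_{m-j}(\delta x-bu)k(u)\,du$. When $c>0$, first substitute $w=x-bu/\delta$.

**Proof of Proposition 1.** We show that $|\psi(y)|\le C(b+|y|)^{\theta-1}$ with $0<\theta<1/2$ implies
$$E|U_j(\psi)|\le Cn^{-j\theta}\max(1,n^jb)^{\theta-1/2}.\tag{3.4}$$
The density of $z-Y_1-\dots-Y_j$ is bounded on $[-z/2,z/2]$, and $\psi$ is uniformly bounded outside this interval. Hence the second moment of $\psi(z-Y_1-\dots-Y_j)$ is at most $Cb^{2\theta-1}$. By (3.1) this proves (3.4) for $n^jb\ge1$.

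Otherwise split $\psi$ at $|y|=\delta=n^{-j}$. The inner part has first absolute moment at most $C\delta^\theta$, and the outer part has second moment at most $C\delta^{2\theta-1}$. By (3.1) each contributes at most $C\delta^\theta$, which proves (3.4).

Now (3.2) and (3.4) give the bound for $j<m$. For $j=m$ use $Ek_b^2(z-S_I)\le C/b$. If $nb\ge1$, then $r_{j+1}/r_j=n^{-1/2}b^{-\beta}\le n^{\beta-1/2}$. If $nb\le1$ and $j<m$, then $r_j\le n^{-j(m-j)\beta}\le n^{-\gamma}=r_1$. This yields the bound for $D_b$. □

**Proof of Proposition 2.** The statistic equals $\sum_i(\xi_i-E\xi_i)$, where
$$\xi_i=(nb)^{-1/2}\phi((z-Y_i)/b),\qquad\phi(x)=mb^{1-\gamma}\psi_1(bx).$$
By (3.2) and (3.3), $|\phi(x)|\le C(1+|x|)^{\gamma-1}$ and $\phi\to f_{1,1}$ almost everywhere. Therefore
$$nE\xi_1^2=\int\phi^2(x)g(z-bx)\,dx\to\sigma^2.$$
Here dominated convergence applies on $|bx|\le z/2$, and the rest contributes $O(b^{1-2\gamma})$. Also $n(E\xi_1)^2=m^2b^{1-2\gamma}(p*k_b(z))^2\to0$ and $|\xi_i|\le C(nb)^{-1/2}\to0$. Lindeberg's theorem applies. □

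**Proof of Proposition 3.** We consider only indices $j$ whose conditions are met. The statistics are $V_j(F_j)$ for the following kernels. For $j<m$,
$$F_j=\phi_j(x),\qquad x=n^j(z-y_1-\dots-y_j),\qquad \phi_j(x)=\binom mj\binom nj^{-1}n^{j\gamma_j}\psi_j(x/n^j).$$
By (3.2) and (3.3), $|\phi_j(x)|\le C|x|^{\gamma_j-1}$ and $\phi_j\to f_{j,c_j}$ almost everywhere. For $j=m$,
$$F_m=\binom nm^{-1}\sqrt{n^m/b}\;k((z-y_1-\dots-y_m)/b).$$

*Step 1: truncation.* Let $0<\varepsilon<z/2$. Define $F_j^\varepsilon$ by multiplying $F_j$ by $\mathbf 1[\min_iy_i>\varepsilon]$ and, for $j<m$, also by $\mathbf 1[\varepsilon\le|x|\le1/\varepsilon]$. Define $\Lambda_j^\varepsilon$ like $\Lambda_j$, with $g_j^\varepsilon$ in place of $g_j$, and restrict it to $\varepsilon\le|x|\le1/\varepsilon$. For $j<m$, (3.1) gives
$$E|V_j(F_j-F_j^\varepsilon)|\le2^j\int_{|x|\le1}|\phi_j|\lambda_n\,dx+\Big(\int_{|x|>1}\phi_j^2\lambda_n\,dx\Big)^{1/2},\tag{3.5}$$
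where
$$\lambda_n(x)=\binom njn^{-j}\big(g_j(z-x/n^j)-\mathbf 1[\varepsilon\le|x|\le1/\varepsilon]\,g_j^\varepsilon(z-x/n^j)\big).$$
The region $|x|>n^jz/2$ contributes $O(n^{j(2\gamma_j-1)})$ to the last integral. Elsewhere $\lambda_n$ is bounded and converges to the density of $\Lambda_j-\Lambda_j^\varepsilon$. By dominated convergence, (3.5) tends to zero when first $n\to\infty$ and then $\varepsilon\downarrow0$. The same conclusion holds for $j=m$, because
$$\binom nmE(F_m-F_m^\varepsilon)^2\to m!\,\big(p(z)-g_m^\varepsilon(z)\big)\int k^2.$$

Define independent variables $Z_j^\varepsilon$ like the asserted limits, using $\Lambda_j^\varepsilon$ and $g_m^\varepsilon(z)$. Their characteristic functions converge to those of the asserted limits as $\varepsilon\downarrow0$. By Theorem 4.2 of Billingsley (1968), it remains to prove joint convergence of $V_j(F_j^\varepsilon)$ to $Z_j^\varepsilon$ for fixed $\varepsilon$.

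*Step 2: removal of the projections.* Put $A_j=1$ and $w_j=n^{-j}$ for $j<m$. Put $A_m=(n^mb)^{-1/2}$ and $w_m=b$. Then
$$|F_j^\varepsilon|\le CA_j\le C,\qquad n^jw_jA_j^2=1,\qquad n^{j-1}w_j\to0.$$
Since $g$ is bounded on $(\varepsilon,\infty)$, for every $i\in I$ we have
$$P\big(F_j^\varepsilon(Y_I)\ne0\mid Y_l,\ l\ne i\big)\le Cw_j.\tag{3.6}$$
Let $W_j=\sum_{|I|=j}F_j^\varepsilon(Y_I)$. Its Hoeffding component of order $j$ is $V_j(F_j^\varepsilon)$. By (3.6), the component of order $1\le l<j$ has variance at most
$$Cn^{2j-l}A_j^2w_j^2\le Cn^{j-1}w_j\to0.$$
So we may replace $V_j(F_j^\varepsilon)$ by $W_j-EW_j$.

*Step 3: cumulants.* A joint cumulant of $W_{j_1},\dots,W_{j_d}$, with $d\ge2$, is the sum over $(I_1,\dots,I_d)$ of the joint cumulants of the variables $F_{j_l}^\varepsilon(Y_{I_l})$. A summand vanishes unless the intersection graph of the sets is connected. In that case, order the sets so that $I_1$ has minimal size and every later set meets an earlier one. Call $l\ge2$ *fresh* if $I_l$ contains an index that lies in no earlier set.

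Expand the cumulant into products of moments. In each moment, apply (3.6) to the fresh sets in reverse order, and finally to $I_1$ if it occurs. This bounds the cumulant by
$$C\prod_lA_{j_l}\cdot w_{j_1}\prod_{l\text{ fresh}}w_{j_l}.$$
A fresh set brings at most $j_l-1$ new indices. Each of the finitely many intersection patterns thus contributes at most
$$C\Big(n^{j_1}w_{j_1}\prod_lA_{j_l}\Big)\prod_{l\text{ fresh}}n^{j_l-1}w_{j_l}.$$
The bracket is bounded. This is clear for $j_1<m$. For $j_1=m$, all sets have size $m$ and the bracket equals $A_m^{d-2}$. Unless all sets coincide, the minimality of $I_1$ forces a fresh $l$, and the contribution tends to zero.

Hence mixed cumulants vanish in the limit. By (3.6), the $d$-th cumulant of $W_j$ is $\binom njE(F_j^\varepsilon)^d+o(1)$. For $j<m$ it tends to $\int f_{j,c_j}^d\,d\Lambda_j^\varepsilon$. For $j=m$ it tends to $m!\,g_m^\varepsilon(z)\int k^2$ if $d=2$, and to zero if $d>2$. These are the cumulants of the vector $(Z_j^\varepsilon)$. Its components are normal, or centered compound Poisson with bounded jumps, so its law is determined by its moments. □

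**Proof of Theorem 4.** We use (2.2) and Proposition 1. In part 1 we have $r_j=o(r_1)$ for $j\ge2$, and Proposition 2 applies.

In part 2, the terms with $1<j<m-1$ are $o_P(n^{-\gamma})$, since $j(m-j)>m-1$. The term $j=m-1$ is $o_P(n^{-\gamma})$ if $c'=\infty$, and so is the term $j=m$ if $c''=\infty$. Proposition 3 covers the remaining terms, because $(m-1)\gamma_{m-1}=\gamma$ and because $c''<\infty$ implies $n^{m-1}b\to0$.

In part 3 we have $r_j\le n^{-\gamma}=o(r_m)$ for $j<m$, and Proposition 3 applies to the last term. □

**Proof of Lemma 1.** Let $z\in J=[z_0,z_1]$. Put $a=z_0/(2m)$, $g_-=g\mathbf 1_{(0,a]}$ and $u=g\mathbf 1_{(a,2z_1]}$. The convolution power $g_-^{*m}$ vanishes beyond $z_0/2$. Factoring $g^{*m}-g_-^{*m}$ therefore gives
$$p=u*v\ \text{ on }(z_0/2,2z_1),\qquad v=\sum_{i=0}^{m-1}g^{*i}*g_-^{*(m-1-i)}.$$
When the $h_i$ have bounded variation, the variation in $y$ of the integrand in (2.1) is bounded uniformly in $s$. So $v(y)=y_+^{\gamma-1}q(y)$, where $q$ has bounded variation and $q(0+)=ma_{m-1}$. The function $u$ also has bounded variation. The sup-norms and variations of $u$ and $q$ are bounded uniformly over $\mathcal B_M$, and we take right-continuous versions.

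Let $\mu=du$, a finite signed measure with compact support, and let $\bar v(y)=\int_{-\infty}^yv$. Then
$$p(x)=\int\bar v(x-s)\,\mu(ds),\qquad z_0/2<x<2z_1.\tag{3.7}$$
We have $|\bar v(y+t)-\bar v(y)|\le C|t|^\gamma$ for all $y$ and $t$, which gives the uniform bound. As $t\to0$, this increment is $O(|t|)$ for $y\ne0$. For $y=0$ it is $q(0+)t_+^\gamma/\gamma+o(|t|^\gamma)$. Dominated convergence yields
$$p(z+t)-p(z)=\mu(\{z\})\,ma_{m-1}t_+^\gamma/\gamma+o(|t|^\gamma).$$
Since $\mu(\{z\})=g(z+)-g(z-)$, integration against the kernel finishes the proof. □

**Proof of Lemma 2.** We keep the preceding notation. By (3.7), the bias on $J$ is $R_b*\mu$, where $R_b=\bar v*k_b-\bar v$. Let $\rho$ be the variation measure of $q$ on $(0,\infty)$.

The function $R_b$ vanishes for $y<-2b$ and is $O(b^\gamma)$ for $|y|\le2b$. For $y>2b$, the moment condition on $k$ gives $|R_b(y)|\le Cb\sup_{|x-y|\le b}|v(x)-v(y)|$. Hence, for all $y$,
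$$|R_b(y)|\le Cb^2(b+|y|)^{\gamma-2}+Cb(b+|y|)^{\gamma-1}\rho([y-b,y+b]).\tag{3.8}$$
Thus $\|R_b\|_1\le Cb^{1+\gamma}$, which proves the first assertion.

The moment condition also gives
$$\int_{-\infty}^AR_b=\int k(t)\int_A^{A-bt}\big(\bar v(y)-\bar v(A)\big)\,dy\,dt=O(b^2A^{\gamma-1}).$$
Letting $A\to\infty$, we find $\int R_b=0$.

Denote by a prime the density of the absolutely continuous part of a measure, and put $\mu_z(ds)=\mu(ds)-\mu'(z)\,ds$. Then $R_b*\mu(z)=R_b*\mu_z(z)$. By the Lebesgue differentiation theorem for measures (Rudin, 1987, Chapter 7), for almost every $z$ the function $N(t)=|\mu_z|([z-t,z+t])$ is $o(t)$ as $t\downarrow0$. For such $z$, the ratio $N(t)/t$ is bounded on $(0,\infty)$. By Fubini's theorem and dominated convergence, the first term in (3.8) contributes at most
$$Cb^{1+\gamma}\int_0^\infty(1+x)^{\gamma-3}\,\frac{N(bx)}b\,dx=o(b^{1+\gamma}).$$

For the second term, note that for a finite measure $\lambda$ and almost every $z$,
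$$\begin{aligned}\int\lambda([z-s-b,z-s+b])\,|\mu_z|(ds)&\le(\lambda*|\mu|)([z-b,z+b])+2b|\mu'(z)|\lambda(\mathbb R)\\&=2b\big(H_\lambda(z)+o(1)\big),\end{aligned}$$
where $H_\lambda=(\lambda*|\mu|)'+|\mu'|\lambda(\mathbb R)$. Let $\rho_i$ be the restriction of $\rho$ to $(0,1/i]$. The measure $\rho-\rho_i$ enters (3.8) only where $b+|y|>1/i$, so it contributes $O(b^2)$ for almost every $z$. For $\rho_i$ use $(b+|y|)^{\gamma-1}\le b^{\gamma-1}$. Thus, for almost every $z$ and all $i$,
$$\limsup_{b\to0}b^{-1-\gamma}|R_b*\mu(z)|\le CH_{\rho_i}(z),$$
with $C$ independent of $i$. Since $\int H_{\rho_i}\le2\rho_i(\mathbb R)|\mu|(\mathbb R)\to0$, Fatou's lemma gives $\liminf_iH_{\rho_i}=0$ almost everywhere. Finally, cover $(0,\infty)$ by countably many intervals $J$. □

**Proof of the upper bounds in Theorem 3.** Choose $k$ with vanishing moments of orders $1,\dots,r$. By Taylor's formula and Proposition 1, the risk of $\hat p_b(z)$ over $\mathcal H_\alpha$ is at most $C(b^\alpha+r_1+r_m)$. For $\alpha\ge\gamma$ take $b=n^{-1/(1+2\alpha-2\gamma)}$. Then $nb\ge1$ and $r_m\le r_1=b^\alpha$. For $\alpha<\gamma$ take $b=n^{-m/(1+2\alpha)}$, which gives the bound
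$$C\big(n^{-\gamma}+n^{-m\alpha/(1+2\alpha)}\big).$$
This settles the cases $m=2$ and $\alpha\ge\gamma/(m-2\gamma)$.

For $m\ge3$ and $\alpha<\gamma$ we construct another estimator. Put $b=n^{-\gamma/\alpha}$. Only rates matter, so we may assume that we have a second independent sample of size $n$. Let $G_n$ be its empirical measure.

*The pilot.* Partition $(0,2z]$ into $O(\log n)$ cells: dyadic intervals $(x/2,x]$ and one initial cell $(0,x_0]$ with $b\le x_0<2b$. Define
$$\|\lambda\|_*=\max_{\text{cells }K}\ \sup_{|t|\le n/b}\Big|\int_Ke^{ity}\lambda(dy)\Big|.$$
For $\lambda=G_n-g$ the integrals are Lipschitz in $t$ with constant $4z$. Hoeffding's inequality on a grid of mesh $1/n$ gives $E\|G_n-g\|_*\le C\sqrt{\log n/n}$.

Fix a sequence that is $L_1$-dense among the densities bounded by $\beta My_+^{\beta-1}$. Let $\tilde g$ be its first member minimizing $\|G_n-\tilde g\|_*$ up to $1/n$. Then $\Delta=g-\tilde g$ satisfies $\|\Delta\|_*\le2\|G_n-g\|_*+1/n$.

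*The estimator.* With $d_0=\binom{m-1}2$, $d_1=-m(m-2)$ and $d_2=\binom m2$, set
$$T=\sum_{j=0}^2d_j\binom nj^{-1}\sum_{|I|=j}\tilde g^{*(m-j)}*k_b(z-S_I).$$
These coefficients give
$$E(T\mid\tilde g)=\sum_{j=0}^2\binom mj\tilde g^{*(m-j)}*\Delta^{*j}*k_b(z).$$
The difference $T-E(T\mid\tilde g)$ is a fixed linear combination of
$$U_1(\tilde g^{*(m-1)}*k_b),\qquad U_1(\tilde g^{*(m-2)}*g*k_b),\qquad U_2(\tilde g^{*(m-2)}*k_b).$$
By (2.1), (3.2) and (3.4), its mean absolute value is at most $C(n^{-\gamma}+n^{-2(m-2)\beta})$. This is $O(n^{-\gamma})$ because $m\ge3$.

*The remainder.* By the binomial formula, $p*k_b(z)-E(T\mid\tilde g)$ is a fixed linear combination of terms $u_1*\dots*u_m*k_b(z)$. Each $u_i$ is $\tilde g$ or $\Delta$, and at least three are $\Delta$. Split every factor along the cells, which produces $O((\log n)^m)$ terms. In each term, relabel the factors so that the right endpoints of their cells satisfy $x_1\ge\dots\ge x_m$.

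The term vanishes unless $mx_1\ge z-b$, so we may assume $|u_1|\le C$. If $u_2$ lives on the initial cell, then so do $u_3,\dots,u_m$, and the term is $O(b^\gamma)$. Otherwise $\|u_2\|_2\le Cx_2^{\beta-1/2}$. Restricting $u_1$ to $[z-mx_2,z+x_2]$ does not change the term and gives $\|u_1\|_2\le Cx_2^{1/2}$.

As in the circle method, we bound these two factors in $L_2$ and the others through their Fourier transforms. One of $u_3,\dots,u_m$ is the restriction of $\Delta$ to a cell. For $|t|>n/b$, the Fourier transform of $k_b$ is bounded by $\|k'\|_1/n$. So the Fourier transform of $w=u_3*\dots*u_m*k_b$ is bounded by $C(\|\Delta\|_*+1/n)$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$|u_1*u_2*w(z)|\le\|u_1\|_2\|u_2*w\|_2\le C(\|\Delta\|_*+1/n).$$
Altogether,
$$E|T-p(z)|\le Cb^\alpha+Cn^{-\gamma}+C(\log n)^m\big(b^\gamma+\sqrt{\log n/n}\big).$$
This is $O(n^{-\gamma})$, since $\alpha<\gamma<1/2$. □

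**Proof of the lower bounds in Theorem 3.** We use the standard testing bound; see Tsybakov (2009, Chapter 2). Suppose a mixture of sample distributions has bounded $\chi^2$-divergence from a null distribution. Suppose also that, under all its components, the target exceeds its null value by at least $\delta$. Then the maximal risk is at least a constant multiple of $\delta$.

Let $h_\circ=\eta\mathbf 1_{(0,1/\eta)}$, with associated $g_\circ$ and $p_\circ$. By (2.1), $g_\circ^{*j}(y)=a_jy^{j\beta-1}$ on $(0,\eta^{-\nu})$, and $a_j$ is proportional to $\eta^j$. Choose $\eta\le M/4$ so small that this interval contains $(0,2z]$ and $p_\circ$ satisfies the Hölder condition with constant $L/2$.

Let $\varphi\not\equiv0$ be smooth, odd, supported in $(-1,1)$ and nonnegative on $(-1,0)$. Then $\Phi(x)=\int\varphi(x-y)y_+^{\gamma-1}dy$ is bounded, so is each of its derivatives, and $\Phi(0)>0$. Below, $\epsilon$ is a small positive constant.

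*One perturbation.* Put $\bar\alpha=\max(\alpha,\gamma)$, $b=n^{-1/(1+2\bar\alpha-2\gamma)}$ and
$$g(y)=g_\circ(y)+\epsilon b^{\bar\alpha-\gamma}\varphi((y-z)/b).$$
This is a density. The associated $h$ lies in $\mathcal B_M$, because $h-h_\circ$ has variation $O(\epsilon)$. Convolutions containing two perturbations vanish below $2z-2b$. Hence, on $(z/2,3z/2)$,
$$p(y)=p_\circ(y)+ma_{m-1}\epsilon b^{\bar\alpha}\Phi((y-z)/b).$$
The increments of the $r$-th derivative of the last term are at most
$$C\epsilon b^{\bar\alpha-r}\min(1,|t|/b)\le C\epsilon|t|^{\alpha-r},\qquad|t|<z/2.$$
So $h\in\mathcal H_\alpha$. Moreover $\int(g-g_\circ)^2/g_\circ\le C/n$, so the $\chi^2$-divergence of the samples is bounded. We obtain a lower bound of order $b^{\bar\alpha}$. For $\alpha\le\gamma$ this is $n^{-\gamma}$.

*Many perturbations.* Let $m=2$ and $\alpha<\beta$. Put $b=n^{-2/(1+2\alpha)}$ and $\tau=\epsilon b^{\alpha/2}$. Choose $N\asymp1/b$ disjoint intervals $(y_i-b,y_i+b)$ in $[z/4,z/3]$. For $\omega\in\{-1,1\}^N$ define
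$$e_i(y)=\tau\varphi\Big(\frac{y-y_i}b\Big)+\tau\varphi\Big(\frac{z-y-y_i}b\Big),\qquad e=\sum_i\omega_ie_i,\qquad g_\omega=g_\circ+e.$$
For large $n$, $g_\omega$ is a density with $h_\omega\le M$, and $p_\omega=p_\circ+2g_\circ*e+e*e$. The bounds $|e|\le C\tau$ and $|e'|\le C\tau/b$ give
$$|e*e(z+t)-e*e(z)|\le C\tau^2\min(1,|t|/b)\le C\epsilon^2|t|^\alpha.$$
The function $g_\circ*e$ is $O(\tau)$ everywhere. Its derivative is $O(\tau)$ within distance $z/8$ of $z$, because $g_\circ$ is smooth on $[z/8,7z/8]$. Hence $h_\omega\in\mathcal H_\alpha$.

Since $\int\varphi=0$, we have $g_\circ*e(z)=O(\tau b)=o(\tau^2)$. Since $e(z-y)=e(y)$, we have $e*e(z)=\int e^2\asymp\tau^2$. Thus $p_\omega(z)-p_\circ(z)$ is at least a constant multiple of $b^\alpha$ for all $\omega$.

Put $v_i=\int e_i^2/g_\circ\le C\tau^2b$, and let $\omega,\omega'$ be independent and uniform. The uniform mixture satisfies
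$$1+\chi^2=E\Big(1+\sum_i\omega_i\omega_i'v_i\Big)^n\le\prod_i\cosh(nv_i)\le\exp(Cn^2\tau^4b)\le C.$$
This gives a lower bound of order $n^{-2\alpha/(1+2\alpha)}$. □

**Proof of Theorem 5.** The upper bounds follow from Proposition 1, together with Lemma 2 for $b=n^{-1/3}$ and Lemma 1 for $b=1/n$. The single perturbation above, with $\bar\alpha=\gamma$, proves the pointwise lower bound.

For the integrated lower bound we use Assouad's method. We may shrink $J=[z_0,z_1]$ so that $z_1<2z_0$. Take $g_\circ$ as above, with $\eta\le M/4$ and $\eta^{-\nu}>2z_1$. Let $b=n^{-1/3}$, choose $N\asymp1/b$ disjoint intervals $(y_i-b,y_i+b)$ in $J$, and set
$$g_\omega(y)=g_\circ(y)+\epsilon b\sum_i\omega_i\varphi((y-y_i)/b).$$
The perturbation has variation $O(\epsilon)$, so $h_\omega\in\mathcal B_M$ for small $\epsilon$. Convolutions containing two perturbations vanish on $J$. Flipping $\omega_i$ therefore changes $p_\omega(y)$, for $y\in J$, by the amount
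$$2ma_{m-1}\epsilon b^{1+\gamma}|\Phi((y-y_i)/b)|.$$
The two sample distributions have bounded $\chi^2$-divergence because $nb^3=1$. So the average over $\omega$ of $E_\omega|T(y)-p_\omega(y)|$ is at least a constant multiple of this amount. Integrating over the $i$-th interval and summing over $i$ gives a lower bound of order $Nb^{2+\gamma}\asymp n^{-(1+\gamma)/3}$. □

**Proof of Proposition 4.** The function $\ell(u)=(uk(u))'$ is continuous, vanishes outside $[-1,1]$ and has integral zero. It satisfies $\partial_sk_{sb}=-\ell_{sb}/s$. Let $D_b^\ell$ denote $D_b$ with $\ell$ in place of $k$. For a compact interval $K\subset(0,\infty)$ containing $1$,
$$E\sup_{s\in K}|D_{sb}-D_b|\le\int_KE|D_{sb}^\ell|\,\frac{ds}s.$$
The proof of Proposition 1 used only the boundedness and the support of the kernel. So the integrand is uniformly $O(r_1+r_m)$, which proves the first assertion.

Now assume the conditions of Theorem 2. The components of $D_{sb}^\ell$ of order $j\ge2$ have mean absolute value $o(n^{-\gamma})$. For $j=1$, the limit in (3.3) is zero, since $c=0$ and $\int\ell=0$. The bound (3.5) without truncation then shows that this component also has mean absolute value $o(n^{-\gamma})$. By dominated convergence, the integral over $K$ is $o(n^{-\gamma})$. By Lemma 1, the bias is $o(n^{-\gamma})$ uniformly in $s\in K$. □
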